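\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\se}{\mathfrak{se}(3)}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathbf d}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}

\title[Tracking arbitrary motions by nodal controls]{Approximate tracking of arbitrary motions by nodal controls for geometrically exact beams with equal principal moments}
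\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{AMS subject classification. 35L50, 35R02, 93B05, 93B27, 93C20, 74K10.\\
\textit{Keywords.} Geometrically exact beam, networks, profile controllability, Lie brackets, Lax pair.}

\begin{document}

\begin{abstract}
We consider networks of straight, uniform, geometrically exact beams with smooth compatible data of any size. We prove that forces and moments applied at one end of a beam can make its cross sections follow any prescribed continuous motion, with an arbitrarily small uniform error in position and orientation. This holds from just after the arrival of the fastest wave, outside an arbitrarily small neighborhood of the other end. The beam must not lie on a cycle, and must be of the usual isotropic type with equal principal moments of inertia, as for a circular or square section. Several such beams can be steered simultaneously, with one controlled node each. For one such beam controlled at both ends, we determine the uniform closure of the set of controlled motions: finite speed of propagation is the only constraint. The proof rests on a Lax pair for the action of short pulses of the fastest waves. Velocities and strains cannot remain bounded as the error tends to zero, unless the target is itself a weak solution.
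\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\noindent\textbf{Profiles at nodes and profiles along a beam.}
In nodal profile control, one asks that the solution of a system on a network take prescribed values at some \emph{charged} nodes during a whole time interval. The notion goes back to Gugat, Herty and Schleper \cite{GHS}. Li and coauthors developed it for quasilinear hyperbolic systems, first on trees \cite{LWG} and then on networks with cycles \cite{LZ,ZLL}; see \cite{SZ} for less regular solutions of the wave equation. In these works, each independent scalar profile requires one scalar control. One therefore does not expect to prescribe a profile at every point of an edge. For a linear equation this is impossible even approximately, because a uniform limit of solutions is a solution in the sense of distributions.

\medskip
\noindent\textbf{Geometrically exact beams.}
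The model of Reissner \cite{Re} and Simo \cite{Si} describes shearable beams in large motion. In the intrinsic variables of Hodges \cite{Ho}, which are the velocities and the internal forces and moments, it is a semilinear hyperbolic system. Leugering, Rodriguez and Wang \cite{LRW} proved exact controllability of small nodal profiles for an A-shaped network of such beams. They observe that their profiles concern the intrinsic variables and not the positions and rotations, and that their controls keep the motion small. They also ask how many controls are really needed, and where.

Global well-posedness for large data has since been proved for a beam with free ends by Thys et al.\ \cite{T1}. They use a null structure whose relevance was noted in \cite{RL}. The same authors discuss control problems from soft robotics in \cite{T2}, and obtain controllability under full distributed actuation.

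In this article we ask which motions of an \emph{entire} beam can be produced by controls at its ends. For a standard class of beams, the answer is that every continuous motion compatible with finite speed of propagation can be produced approximately.

\medskip
\noindent\textbf{Geometric control.}
Following arbitrary paths by means of Lie brackets and rapidly oscillating controls is classical in finite dimension \cite{SL}. Infinite-dimensional versions are due to Agrachev and Sarychev \cite{AS} for forces acting on a few Fourier modes, and to Agrachev, Baryshnikov and Sarychev \cite{ABS} for ensembles. We use this idea with the fastest characteristic lines as time slices, so that a boundary input acts on the whole beam at once. For the related wave map equation, Coron, Krieger and Xiang \cite{CKX} prove global controllability between two states with localized internal controls. There the intermediate motion is not prescribed.

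\subsection{Our contributions}
All beams are straight and uniform, and the data are smooth and compatible. The beams whose motion is prescribed satisfy Assumption \ref{as} below. It covers the usual homogeneous isotropic beams with equal principal moments of inertia.
\begin{enumerate}
\item In Theorem \ref{th:net} we show that a beam which lies on no cycle and is controlled at one end can follow any continuous motion approximately. The approximation is uniform away from the other end and from the first wave front. Several beams can be treated at once, with one controlled node each. On a tree initially at rest, a single control at any node suffices for any one beam, after a waiting time (Corollary \ref{co:tree}).
\item In Theorem \ref{th:two} we characterize the uniform closure of the set of motions of a beam controlled at both ends.
\end{enumerate}
These results concern the model as a system of equations. The motions we construct generally leave the regime of small strains, and Remark \ref{rem} shows that large velocities or strains are unavoidable.

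The main step is Proposition \ref{pr:dense}. It states that three vector fields, which describe short axial and bending pulses, generate a Lie algebra that is dense in all the directions allowed by their invariants, at every state. We prove it by finding a Lax pair for these fields, which resembles that of the anisotropic chiral field \cite{Ch}. The density then becomes a completeness statement in the spirit of those for squared eigenfunctions \cite{Ka}. The invariants are overcome by two oscillatory constructions, one of which is a corrugation as in convex integration \cite{Gr}.

\subsection{Notation}
An element $g=(p,R)$ of $\SE=\R^3\rtimes\mathrm{SO}(3)$ is viewed as a $4\times4$ matrix. We use the left-invariant distance $\dist(g,\tilde g)=|p-\tilde p|+|R-\tilde R|$, with Euclidean and Frobenius norms. We write $\widehat W$ for the matrix of $W\times\cdot\,$, and identify $\se$ with $\R^3\times\R^3$, so that
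\[
\ad_{(V,W)}(\tilde V,\tilde W)=[(V,W),(\tilde V,\tilde W)]=(W\times\tilde V+V\times\tilde W,\ W\times\tilde W).
\]
A vector $V\in\R^3$ is also written $(V_1,V_\perp)\in\R\times\C$, with $V_\perp=V_2+iV_3$. Then
\begin{equation}\label{eq:cross}
V\times W=\big(\Im(\overline{V_\perp}W_\perp),\ i(V_1W_\perp-W_1V_\perp)\big).
\end{equation}
Smooth means $C^\infty$ up to the boundary.

\subsection{Outline}
Section \ref{sec:model} contains the model and the results, and Section \ref{sec:exist} the existence theory that we need. In Section \ref{sec:char} we write the beam as a control-affine system, whose Lie algebra is studied in Section \ref{sec:lie}. In Section \ref{sec:approx} we approximate arbitrary motions in a characteristic strip. The main results are proved in Section \ref{sec:proofs}.

\section{The model and main results}\label{sec:model}

\subsection{Dynamics of a beam}
The motion of a beam of length $\ell$ is a map $g=(p,R)$ from $[0,\ell]\times[0,\infty)$ to $\SE$. Here $p$ is the centerline and $R$ is the orientation of the cross sections. The velocities $v$, strains $s$, and internal forces and moments $z$ are
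\[
v=(V,W)=g^{-1}\partial_tg,\qquad \mathbf e+s=(\Gamma,\Upsilon)=g^{-1}\partial_xg,\qquad z=(\Phi,\Psi)=\mathbf C^{-1}s,
\]
where $\mathbf e=(e_1,0)$. The mass and flexibility matrices $\mathbf M,\mathbf C$ of every beam are assumed constant, diagonal and positive definite. The equations for $y=(v,z)$ are
\begin{equation}\label{eq:igeb}
\partial_ts=\partial_xv+[\mathbf e+s,v],\qquad
\mathbf M\partial_tv=\partial_xz+\ad_v^\intercal\mathbf Mv-\ad_{\mathbf e+s}^\intercal z .
\end{equation}
This is the model of \cite{LRW} for straight uniform beams. By a solution we mean a smooth $g$ for which \eqref{eq:igeb} holds.

\begin{assumption}\label{as}
There are $m,\iota,\iota_1,c>0$ and $\gamma_1,\gamma_2,\gamma_3\in(0,1)$ such that
\[
\mathbf M=\diag(m,m,m,\iota_1,\iota,\iota),\qquad
\mathbf C^{-1}=c^2\diag(1,\gamma_2,\gamma_3,\gamma_1,1,1)\,\mathbf M .
\]
\end{assumption}

The matrices of a homogeneous isotropic prismatic beam have this form when the two principal moments of inertia of its section are equal. Then $c^2$ is Young's modulus divided by the density. Each $\gamma_j$ is the shear modulus, times a correction factor, divided by Young's modulus. Axial and bending waves travel at speed $c$, and torsional and shear waves at the lower speeds $c\sqrt{\gamma_j}$.

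\subsection{Dynamics of the network}
Finitely many beams, indexed by $i$, are connected by rigid joints. Let $R_i^\circ$ be the orientation of beam $i$ at rest and $\mathsf R_i=\diag(R_i^\circ,R_i^\circ)$. At a node $n$,
\begin{equation}\label{eq:node}
\mathsf R_iv_i\ \text{ is the same for all incident beams},\qquad \sum_i\tau_i^n\,\mathsf R_iz_i=q_n(t),
\end{equation}
where $\tau_i^n=-1$ if the node is at $x=0$ and $\tau_i^n=1$ if it is at $x=\ell_i$. At a simple node one may prescribe the velocity instead. A solution $y$ of \eqref{eq:igeb}--\eqref{eq:node} and a compatible initial configuration determine the motion, through $\partial_tg_i=g_iv_i$, and the joints remain rigid \cite[Section 5]{LRW}.

We fix a solution $g^0$ of the network, defined for all $t\ge0$. By Proposition \ref{pr:global} it exists whenever the data are smooth and compatible to all orders. The state of rest is an example. Some nodes are declared \emph{controlled}. A \emph{controlled solution} is a solution for $t\geq0$ which has the same initial data as $g^0$, and the same nodal data at the uncontrolled nodes. Its controls $q_n$ are read from \eqref{eq:node}, and they determine it uniquely.

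\subsection{Main results}
We call \emph{charged} the beams whose motion is to be prescribed.

\begin{theorem}\label{th:net}
Suppose that each charged beam satisfies Assumption \ref{as}, with speed $c_i$, and lies on no cycle. Suppose that the ends $x=0$ of the charged beams are distinct controlled nodes. Let $T,\eps>0$, and for each charged beam let $g_i^*\in C([0,\ell_i]\times[0,T];\SE)$. Then there is a controlled solution such that, for every charged beam,
\[
\dist\big(g_i(x,t),g_i^*(x,t)\big)\le\eps\qquad\text{for }\ 0\le x\le\ell_i-\eps,\quad \frac{x}{c_i}+\eps\le t\le T .
\]
\end{theorem}

Examples are a beam driven at its base and free at its tip, the two legs of the A-shaped network of \cite{LRW}, and all beams of a tree controlled at every node but one. The control may also be far from the beam.

\begin{corollary}\label{co:tree}
Consider a tree, initially undeformed and at rest, with one controlled node and zero data at the other nodes. Let beam $i$ satisfy Assumption \ref{as} and be oriented away from the controlled node. Let $T_0$ be the sum of the travel times of the slowest waves along the beams joining that node to beam $i$. Then the conclusion of Theorem \ref{th:net} holds for beam $i$ in the range $T_0+x/c_i+\eps\le t\le T$.
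\end{corollary}

With controls at both ends there is no boundary layer, and the description is complete.

\begin{theorem}\label{th:two}
Consider one beam satisfying Assumption \ref{as} and controlled at both ends. Let $T>\ell/(2c)$. The closure in $C([0,\ell]\times[0,T];\SE)$ of the set of controlled solutions is
\[
\big\{g^*\ \text{continuous}:\ g^*=g^0\ \text{ wherever }\ ct\le\min(x,\ell-x)\big\}.
\]
\end{theorem}

\begin{remark}\label{rem}
\leavevmode
\begin{enumerate}
\item One may place any number of nodes inside a charged beam. Their positions and orientations can then follow independent profiles approximately, for any length of time, with one controlled node. This contrasts with the count of controls used for exact profiles in \cite[Section 6]{LRW}.
\item The time $x/c_i$ in Theorem \ref{th:net} is optimal: with a single control, the motion for $t\le x/c_i$ does not depend on it. The layer near $x=\ell_i$ is needed in general, since that end may be clamped.
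\item Suppose that solutions converge uniformly on an open set while $y$ stays bounded there. In the notation of Section \ref{sec:exist}, both $r_j$ and $(\partial_t+c_j\partial_x)r_j$ are then bounded. By the div-curl lemma \cite{Ta}, all products in \eqref{eq:riem} pass to the weak limit. The limit is thus a Lipschitz motion which solves \eqref{eq:igeb} in the sense of distributions. For all other targets, $\sup|y|\to\infty$ as $\eps\to0$.
\end{enumerate}
\end{remark}

\section{Existence of global smooth solutions}\label{sec:exist}

Our controls are large, so we need to exclude blow-up. The argument goes back to Tartar and is used in \cite{T1} for a beam with free ends. We include it because we need nodal data and the sidewise problem.

On the eigenspace of the principal part of \eqref{eq:igeb} with speed $c_j$, one has $v=-c_js$ and $z=-c_j\mathbf Mv$. The quadratic terms $[s,v]$ and $\ad_v^\intercal\mathbf Mv-\ad_s^\intercal z$ vanish there. In Riemann invariants the system therefore reads
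\begin{equation}\label{eq:riem}
(\partial_t+c_j\partial_x)r_j=F_j:=\sum_kb_{jk}r_k+\sum_{c_k\ne c_l}b_{jkl}r_kr_l .
\end{equation}
We refer to this as the null structure.

\begin{proposition}\label{pr:global}
\leavevmode
\begin{enumerate}
\item For smooth data compatible to all orders, \eqref{eq:igeb}--\eqref{eq:node} has a unique smooth solution for all $t\ge0$.
\item Given smooth values of $y$ at one end of a beam for $t\in\R$, \eqref{eq:igeb} has a unique smooth solution on $[0,\ell]\times\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
The nodal conditions express the invariants leaving a node as linear functions of those reaching it and of the data \cite[Section 3.3]{LRW}. Local existence, uniqueness, and continuation of bounded solutions are then classical. It remains to bound $y$ on a bounded time interval.

\smallskip\noindent\textit{Step 1: energy.}
Subtract from $y$ a smooth function satisfying the nodal conditions. In the energy identity for the difference, with density $\frac12(v\cdot\mathbf Mv+z\cdot s)$, the cubic terms and the boundary terms cancel. Gronwall's lemma bounds $y(\cdot,t)$ in $L^2$.

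\smallskip\noindent\textit{Step 2: uniform bound.}
Consider a slab $t_0\le t\le t_0+\delta$, with $\delta$ smaller than all travel times. For each characteristic $x-c_jt=x_0$, let $m_j(x_0)$ be the sum of $|r_j|$ at its entry point in the slab and of $\int|F_j|\,dt$ along it. Then $|r_j|\le m_j(x-c_jt)$. Let $\mathfrak m$ be the largest of the norms $\|m_j\|_{L^2}$ over all beams. The nodal conditions and Step 1 give
\[
\mathfrak m\le C_0+C\sqrt\delta\,\|F\|_{L^2(\mathrm{slab})}.
\]
Taking $x-c_kt$ and $x-c_lt$ as variables in \eqref{eq:riem} gives $\|F\|_{L^2(\mathrm{slab})}\le C(\mathfrak m+\mathfrak m^2)$. This norm is continuous in $\delta$ and vanishes at $\delta=0$. Hence $\mathfrak m\le2C_0$ for $\delta$ small, independently of $t_0$.

Each product in $F_j$ has a factor whose speed differs from $c_j$. The integral of its modulus along a $j$-characteristic is at most $C\sqrt\delta\,\mathfrak m$. Thus
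\[
\sup_{\mathrm{slab}}|r|\le C\big(1+\sup|r(\cdot,t_0)|\big)+C\sqrt\delta\sup_{\mathrm{slab}}|r|.
\]
We fix $\delta$ small and iterate.

\smallskip\noindent\textit{Step 3: sidewise problem.}
By finite speed of propagation we may assume that the data have compact support. From \eqref{eq:igeb},
\[
\tfrac12\partial_x(v\cdot\mathbf Mv+z\cdot s)=\partial_t(\mathbf Mv\cdot s)-\mathbf Mv\cdot[\mathbf e,v]+z\cdot[\mathbf e,s].
\]
This bounds $y(x,\cdot)$ in $L^2(\R)$. Step 2 then applies with $x$ and $t$ exchanged.
\end{proof}

\section{The beam in characteristic time}\label{sec:char}

In Sections \ref{sec:char}--\ref{sec:approx} we consider one beam satisfying Assumption \ref{as}. We choose units in which $m=\iota=c=1$.

\subsection{Change of variables}
We use the coordinates $x$ and $u=t-x$. A dot denotes $\partial_u$, and a prime denotes $\partial_x$ at fixed $u$. In the old coordinates, these are $\partial_t$ and $\partial_x+\partial_t$. Set
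\[
P=\Gamma+V,\quad Q=\Upsilon+W,\quad \Pi=V+\Phi,\quad H=\diag(\iota_1,1,1)W+\Psi,
\]
so that $g'=g\,(P,Q)$. Set also $G=P+\Pi$ and $\Xi=P-\Pi=\Gamma-\Phi$. Then \eqref{eq:igeb} becomes
\begin{subequations}\label{eq:char}
\begin{align}
\dot G&=\Pi'+Q\times\Pi+G\times W,\label{eq:G}\\
\dot\Xi&=(V-\Phi)'+Q\times(V-\Phi)+\Xi\times W,\label{eq:Xi}\\
\dot Q&=W'+Q\times W,\label{eq:Q}\\
\dot H&=\Psi'+Q\times\Psi+H\times W+\Xi\times\Phi.\label{eq:H}
\end{align}
\end{subequations}
Assumption \ref{as} gives $\Xi_1=1$ and $H_\perp=Q_\perp$. We write
\[
\Xi=(1,2\xi),\qquad Q=(k,b),\qquad H=(2\nu,b),
\]
and introduce
\[
\eta=(G,k,b,\xi,\nu)\in\R^9,\qquad A=(a,w)=\tfrac12\big(V_1-\Phi_1,\ W_\perp-\Psi_\perp\big)\in\R\times\C .
\]
The vector $A$ collects the Riemann invariants of speed $1$. Since $\gamma_j\ne1$, the map $y\mapsto(\eta,A)$ is an affine bijection. The four vectors $V-(a,0)$, $\Phi+(a,0)$, $W-(0,w)$ and $\Psi+(0,w)$ depend on $\eta$ only.

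The first component of \eqref{eq:Xi} contains no $u$-derivative. Neither does the difference of the transverse parts of \eqref{eq:Q} and \eqref{eq:H}. These three equations, and the nine others, take the form
\begin{equation}\label{eq:red}
A'=\mathcal G(\eta)A+\mathcal B(\eta),\qquad \dot\eta=\Lambda\eta'+\mathcal K(\eta)A+\mathcal N(\eta).
\end{equation}
Collecting the terms that contain $A$, with the help of \eqref{eq:cross}, we find
\begin{equation}\label{eq:GK}
\begin{aligned}
\mathcal G(\eta)A&=\big(-\Im(\bar\xi w),\ i(\nu-k)w+ia\xi\big),\\
\mathcal K(\eta)A&=\big(G\times(0,w),\ \Im(\bar bw),\ i\nu w+ia\xi,\ \tfrac i2w-iab,\ 0\big).
\end{aligned}
\end{equation}

We need only the following facts about the other terms. Let $\mathbb E\subset\R^9$ be the coordinate subspace of $(G_1,b)$, which corresponds to the speed $-1$. The constant matrix $\Lambda$ equals $\frac12$ on $\mathbb E$. It preserves the subspace of the six other coordinates and is diagonalizable there. Its eigenvalues there are $-c_j/(1-c_j)$ with $c_j\in\{\pm\sqrt{\gamma_1},\pm\sqrt{\gamma_2},\pm\sqrt{\gamma_3}\}$, and none equals $\frac12$. The maps $\mathcal B$ and $\mathcal N$ are polynomials of degree at most two. By the null structure, they are affine along $\mathbb E$.

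\subsection{A control-affine system}
For a compact interval $J\ni0$, the state space is
\[
\mathcal M(J)=\SE\times C(J;\R^9)\subset\R^{4\times4}\times C(J;\R^9).
\]
The \emph{configuration} $g[\zeta]$ of a state $\zeta=(h,\eta)$ is the solution of $g'=g\,(P,Q)$ with $g(0)=h$.

We regard $\alpha(u)=A(0,u)$ as an input. Solving the first equation of \eqref{eq:red} for $A$, and adding the equation $\dot h=h\,v(0,u)$, we obtain
\begin{equation}\label{eq:sys}
\dot\zeta=\Lambda\zeta'+\mathcal F(\zeta)+X_{\alpha(u)}(\zeta),
\end{equation}
where $\Lambda\zeta'$ stands for $(0,\Lambda\eta')$. The drift $\mathcal F$ corresponds to $\alpha=0$, and for $\alpha=(a_0,w_0)$,
\begin{equation}\label{eq:X}
X_\alpha(\zeta)=\Big(h\,\big((a_0,0),(0,w_0)\big),\ \mathcal K(\eta)A\Big),\qquad A'=\mathcal G(\eta)A,\quad A(0)=\alpha .
\end{equation}
These vector fields are smooth on the ambient Banach space, and are bounded and Lipschitz on bounded sets. They commute with restriction to subintervals containing $0$.

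To avoid boundary conditions, we fix $U>0$ and a number $\Lambda_0\ge1$ exceeding the spectral radius of $\Lambda$. We work on the trapezoid
\[
\mathcal T=\{(x,u):0\le u\le U,\ x\in J_u\},\qquad J_u=[-\Lambda_0(U-u),\ \ell+\Lambda_0(U-u)].
\]
On $\R^9$ we use the maximum norm in an eigenbasis of $\Lambda$. The transport operator $\mathsf T(u)=e^{u\Lambda\partial_x}$, which leaves $h$ unchanged, then has norm one from functions on $J_{u_0}$ to functions on $J_{u_0+u}$. Continuous solutions are defined by Duhamel's formula.

If the initial state and the input are smooth, the solution of \eqref{eq:sys} is smooth as long as it exists. In that case $g=g[\zeta]$ solves \eqref{eq:igeb}. Indeed, $\dot g=gv$ holds at $x=0$, and the equations for $P$ and $Q$ propagate it in $x$.

We shall use two standard consequences of Gronwall's lemma.
\begin{itemize}
\item[(S)] Consider $\dot\zeta=\Lambda\zeta'+\mathcal H(u,\zeta)$. Let $\tilde\zeta$ satisfy Duhamel's formula up to an error at most $\delta$. Suppose that $\mathcal H(u,\cdot)$ is Lipschitz within distance $1$ of $\tilde\zeta(u)$, with a constant whose integral in $u$ is at most $K$. If $\delta e^K<1$, the exact solution exists on $\mathcal T$ and is within $\delta e^K$ of $\tilde\zeta$.
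\item[(W)] Suppose that the coefficients and sources of linear differential equations in $x$ are bounded, and that their primitives and the initial values converge uniformly. Then the solutions converge uniformly.
\end{itemize}

\section{The Lie algebra of the fast waves}\label{sec:lie}

Let $\mathfrak L$ be the real Lie algebra of vector fields on $\mathcal M(J)$ generated by the $X_\alpha$. Vector fields act on functions of the state as derivations, and $[Y,\tilde Y]=Y\tilde Y-\tilde YY$.

\subsection{Invariants}
Let $\dd=(\Omega,\delta Q,\delta\xi)$, where $\Omega=(\Omega_V,\Omega_W)\in\se$, and $\delta Q=(\delta k,\delta b)$ and $\delta\xi$ are continuous functions on $J$. Define a vector field $Z_\dd$ by
\begin{equation}\label{eq:Z}
\begin{gathered}
Z_\dd h=h\Omega,\quad Z_\dd Q=\delta Q,\quad Z_\dd\xi=\delta\xi,\quad Z_\dd\nu=0,\quad Z_\dd G=G\times\omega,\\
\text{where}\quad \omega'+Q\times\omega=\delta Q,\qquad\omega(0)=\Omega_W .
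\end{gathered}
\end{equation}
Let
\[
I=\frac{2}{1+4\nu^2}\Big(\nu\big(|b|^2-|\xi|^2\big)+\Re(\bar b\xi)\Big).
\]
We denote by $Z^\flat_\dd$ the field obtained from \eqref{eq:Z} when $\delta k$ is replaced by the state-dependent function $-\partial_bI\cdot\delta b-\partial_\xi I\cdot\delta\xi$. Both fields are linear and continuous in $\dd$, and Lipschitz in $\zeta$ on bounded sets.

\begin{proposition}\label{pr:dense}
For every $\zeta\in\mathcal M(J)$ and every $\dd$, the vector $Z^\flat_\dd(\zeta)$ lies in the closure of $\{Y(\zeta):Y\in\mathfrak L\}$.
\end{proposition}

We first reduce the statement. Let $R$ be the rotation part of $g[\zeta]$. When $(h,Q)$ varies by $(h\Omega,\delta Q)$, $R$ varies by $R\widehat\omega$, with $\omega$ as in \eqref{eq:Z}. For $X_\alpha$, formula \eqref{eq:GK} gives $\omega=(0,w)$. Hence $X_\alpha(RG)=0$. The same formula gives $X_\alpha\nu=0$ and
\[
X_\alpha\big(|b|^2-|\xi|^2\big)=\Im(\bar\xi w)-2\nu\Im(\bar bw),\qquad
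X_\alpha\Re(\bar b\xi)=-\nu\Im(\bar\xi w)-\tfrac12\Im(\bar bw),
\]
so that $X_\alpha(k+I)=0$.

Every $Y\in\mathfrak L$ therefore annihilates $RG$, $\nu$ and $k+I$ at each point of $J$. This means that $Y(\zeta)=Z_\dd^\flat(\zeta)$ with $\dd=(h^{-1}Yh,YQ,Y\xi)$. It is thus enough to prove that, at every state,
\begin{equation}\label{eq:goal}
\{(h^{-1}Yh,\,Yb,\,Y\xi):Y\in\mathfrak L\}\quad\text{is dense in }\se\times C(J;\C)^2 .
\end{equation}

\subsection{A Lax pair}
Let $\lambda$ be a real parameter and $\kappa=1+\lambda^2$. For functions $S=(\sigma_0,\sigma)$ of $\lambda$ with values in $\R\times\C$, set
\[
[S,\tilde S]=\big(\kappa\Im(\bar\sigma\tilde\sigma),\ i(\sigma_0\tilde\sigma-\tilde\sigma_0\sigma)\big).
\]
This is a Lie bracket, since it corresponds to the cross product of the vectors $(\sigma_0,\sqrt\kappa\,\sigma)$.

Let $\mathfrak s$ be the subalgebra of polynomials $S$ with $\sigma_0(i)+\sigma_0(-i)=0$. It is generated by the elements $(\lambda a_0,w_0)$, because
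\[
[(\lambda,0),(0,\sigma)]=(0,i\lambda\sigma),\qquad[(0,1),(0,i\lambda^n)]=(\kappa\lambda^n,0).
\]
Since $\kappa=1+O(\lambda^2)$, the map $\pi(S)=(\partial_\lambda S,S)|_{\lambda=0}$ is a homomorphism from $\mathfrak s$ onto $\se$. Finally, define
\[
\mathsf L=\Big(k-\nu+\frac{\nu+\lambda/2}{\kappa},\ \frac{b+\lambda\xi}{\kappa}\Big).
\]

\begin{lemma}\label{le:lax}
For every $S_0\in\mathfrak s$ there is $Y\in\mathfrak L$ with the following property. At every state there is a $C^1$ map $S$ from $J$ to a fixed finite-dimensional subspace of $\mathfrak s$, depending smoothly on the state, such that
\begin{equation}\label{eq:lax}
Y\mathsf L=S'+[\mathsf L,S],\qquad S|_{x=0}=S_0,\qquad Yh=h\,\pi(S_0).
\end{equation}
\end{lemma}

\begin{proof}
For $S_0=(\lambda a_0,w_0)$, take $Y=X_\alpha$ and $S=(\lambda a,w)$, with $A=(a,w)$ from \eqref{eq:X}. The first component of $S'+[\mathsf L,S]$ is
\[
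-\lambda\Im(\bar\xi w)+\Im\big((\bar b+\lambda\bar\xi)w\big)=X_\alpha k.
\]
The second, multiplied by $\kappa$, is
\[
i\kappa a\xi+i(\nu+\lambda/2)w-i\lambda a(b+\lambda\xi)=X_\alpha b+\lambda X_\alpha\xi .
\]
So \eqref{eq:lax} holds for the generators.

The relations are linear in $(Y,S,S_0)$. Suppose that they hold for $(Y,S,S_0)$ and $(\tilde Y,\tilde S,\tilde S_0)$, and put $\nabla=\partial_x+[\mathsf L,\cdot\,]$. Then $Y\tilde Y\mathsf L=\nabla(Y\tilde S)+[\nabla S,\tilde S]$. Since $\nabla$ is a derivation of the bracket,
\[
[Y,\tilde Y]\mathsf L=\nabla\big(Y\tilde S-\tilde YS+[S,\tilde S]\big).
\]
At $x=0$ the last parenthesis equals $[S_0,\tilde S_0]$, because $S_0$ and $\tilde S_0$ do not depend on the state. Also $[Y,\tilde Y]h=h\,\pi([S_0,\tilde S_0])$. The property thus holds on a subalgebra containing the generators.
\end{proof}

\subsection{Proof of Proposition \ref{pr:dense}}
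Fix a state. We show that a continuous linear functional vanishing on the set in \eqref{eq:goal} is zero. Such a functional has the form
\begin{equation}\label{eq:funct}
\mathfrak l(h^{-1}Yh)+2\Re\int_J\big(Yb\,d\mu_1+Y\xi\,d\mu_2\big),
\end{equation}
with a linear form $\mathfrak l$ and complex measures $\mu_1,\mu_2$.

\smallskip\noindent\textit{Step 1: residues.}
Write $S=(\sigma_0,\sigma_+,\sigma_-)$, where $\sigma_+=\sigma$ and $\sigma_-=\bar\sigma$ for real $\lambda$, and extend these polynomials to $\lambda\in\C$. Set
\[
r_+=b+\lambda\xi,\qquad r_-=\bar b+\lambda\bar\xi,\qquad\theta=\nu+\lambda/2 .
\]
Then $Y\mathsf L=(Yk,\,Yr_+/\kappa,\,Yr_-/\kappa)$, and
\[
[\mathsf L,S]_0=\frac{r_-\sigma_+-r_+\sigma_-}{2i},\qquad
[\mathsf L,S]_\pm=\pm i\Big(k-\nu+\frac\theta\kappa\Big)\sigma_\pm\mp\frac{ir_\pm}\kappa\sigma_0 .
\]
By \eqref{eq:lax}, we have $Yr_\pm=\pm i(\theta\sigma_\pm-r_\pm\sigma_0)$ at each of the two roots of $\kappa$.

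Let $\Res$ denote $\frac1{2\pi i}\oint d\lambda$ over a large circle, and let $\langle\cdot,\cdot\rangle$ be the bilinear pairing on $\C^3$. Put $\mu_+=\lambda\mu_1+\mu_2$ and $\mu_-=\lambda\bar\mu_1+\bar\mu_2$. The second term of \eqref{eq:funct} equals
\[
\Res\frac1\kappa\int_J\big(Yr_+\,d\mu_++Yr_-\,d\mu_-\big)=\Res\frac1\kappa\int_J\langle S,d\varpi\rangle .
\]
Here $\varpi_\pm$ is the measure, affine in $\lambda$, that equals $\pm i\theta\mu_\pm$ at both roots of $\kappa$. The measure $\varpi_0$ is independent of $\lambda$. It is the average over the two roots of $-i(r_+\mu_+-r_-\mu_-)$. No term linear in $\lambda$ is needed in $\varpi_0$, since $\Res(\lambda\sigma_0/\kappa)=0$ on $\mathfrak s$.

The first term of \eqref{eq:funct} equals $\Res\langle l,S_0\rangle$, where $l=l_1/\lambda+l_2/\lambda^2$ and the vectors $l_1,l_2\in\C^3$ represent $\mathfrak l$.

\smallskip\noindent\textit{Step 2: the adjoint system.}
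For $\lambda\ne\pm i$, consider
\begin{equation}\label{eq:adj}
\begin{aligned}
d\psi_\pm&=\Big(\pm i\Big(k-\nu+\frac\theta\kappa\Big)\psi_\pm\pm\frac{r_\mp}{2i}\psi_0\Big)dx-d\varpi_\pm,\\
d\psi_0&=-\frac i\kappa(r_+\psi_+-r_-\psi_-)\,dx-d\varpi_0 .
\end{aligned}
\end{equation}
For $x>0$, let $\psi$ be the solution of bounded variation that vanishes to the right of $J$. For $x<0$, let it be the one that vanishes to the left of $J$. We take $\psi$ right-continuous, and set $\mathsf j=\psi(0^+)-\psi(0^-)+\varpi(\{0\})$.

Both $\psi$ and $\mathsf j$ are holomorphic in $\lambda\neq\pm i$. As $\lambda\to\infty$, the system for $(\psi_0,\psi_+/\lambda,\psi_-/\lambda)$ has bounded coefficients and sources. Hence
\begin{equation}\label{eq:inf}
\psi_0,\ \mathsf j_0=O(1),\qquad\psi_\pm,\ \mathsf j_\pm=O(\lambda).
\end{equation}
Integration by parts and \eqref{eq:lax} give
\[
\int_J\langle S,d\varpi\rangle=\langle\mathsf j,S_0\rangle+\int_J\langle\psi,Y\mathsf L\rangle\,dx .
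\]
The last integral is $O(1)$, so its quotient by $\kappa$ has zero residue. Therefore $\Res\langle\mathsf j/\kappa+l,S_0\rangle=0$ for all $S_0\in\mathfrak s$. By linearity this holds for all triples of complex polynomials with $\sigma_0(i)+\sigma_0(-i)=0$.

The function $\mathsf j/\kappa+l$ vanishes at infinity, so it is determined by its moments. It follows that $\mathsf j/\kappa+l=(C\lambda/\kappa,0,0)$ for a constant $C$. Since $\mathsf j$ is holomorphic at $\lambda=0$, we get $l=0$, that is, $\mathfrak l=0$. Then \eqref{eq:inf} gives $C=0$, and so $\mathsf j=0$. Thus $\psi$ solves \eqref{eq:adj} across $x=0$ and vanishes on \emph{both} sides of $J$.

\smallskip\noindent\textit{Step 3: the singularities at $\pm i$ are removable.}
Near a root $\lambda_0$ of $\kappa$, use the coordinate $\tau=1/\kappa$, which tends to infinity. Gronwall's lemma gives $|\psi|\le Ce^{C|\tau|}$.

The coefficient of $\psi_\pm$ in its own equation is $\pm(i\nu+i\lambda_0/2)\tau+O(1)$. Here $i\lambda_0/2$ is real and nonzero, and $\nu$ is real and bounded. Let $\tau$ be large and lie in one of two sufficiently narrow sectors around the positive and negative real axes. The real part of this coefficient then has a constant sign on $J$, and modulus at least $\beta|\tau|$ for some $\beta>0$.

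We integrate each of the two equations from the side of $J$ for which the exponential decays. With a fixed finite positive measure $\varpi^*$, this gives
\begin{equation}\label{eq:dich}
|\psi_\pm(x)|\le\int_Je^{-\beta|\tau||x-\tilde x|}\big(d\varpi^*(\tilde x)+C|\psi_0(\tilde x)|\,d\tilde x\big).
\end{equation}
Inserting this in the equation for $\psi_0$, we obtain
\[
|\psi_0(x)|\le C+C\int_{\tilde x\le x}|\psi_0(\tilde x)|\,d\tilde x+\frac C{|\tau|}\sup_J|\psi_0| .
\]
By Gronwall's lemma, $\psi_0$ is bounded for large $\tau$ in the two sectors. By \eqref{eq:dich}, so are $\psi_\pm$.

The two complementary sectors have opening less than $\pi$. The Phragm\'en--Lindel\"of principle shows that $\psi(x,\cdot)$ is bounded there too. It therefore extends holomorphically to $\lambda_0$. Letting $\tau\to+\infty$ in \eqref{eq:dich}, we find that $\psi_\pm(x,\lambda_0)=0$ unless $x$ is an atom of $\varpi^*$.

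\smallskip\noindent\textit{Step 4: conclusion.}
By \eqref{eq:inf} and Liouville's theorem, $\psi_0$ is independent of $\lambda$ and $\psi_\pm$ are affine in $\lambda$. For almost every $x$ the latter vanish at both roots of $\kappa$, hence identically.

The first line of \eqref{eq:adj} now gives $d\varpi_\pm=\pm r_\mp\psi_0\,dx/(2i)$. At both roots $\theta\ne0$, and so
\[
d\mu_\pm=-\frac{r_\mp\psi_0}{2\theta}\,dx .
\]
Thus $r_+\mu_+-r_-\mu_-=0$ at both roots, which gives $\varpi_0=0$. The second line of \eqref{eq:adj} then gives $\psi_0=0$. Hence $\mu_\pm$ vanish at both roots, and $\mu_1=\mu_2=0$. The Hahn--Banach theorem yields \eqref{eq:goal}.\qed

\section{Approximation of motions in a characteristic strip}\label{sec:approx}

The aim of this section is the following statement, in which $0\le x\le\ell$ and no boundary condition is imposed.

\begin{proposition}\label{pr:strip}
Let $u_0\ge0$ and $U,\eps>0$. Let $g^0$ solve \eqref{eq:igeb} for $0\le t\le x+\tilde u$, for some $\tilde u>u_0$. Let $g^*$ be continuous on the strip $u_0\le t-x\le u_0+U$, and equal to $g^0$ on the line $t-x=u_0$. Then there is a solution $g$ for $0\le t\le x+u_0+U$ such that $g=g^0$ for $t\le x+u_0$, and $\dist(g,g^*)\le\eps$ on the strip.
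\end{proposition}

We pass through two systems with distributed controls $\dd=\dd(x,u)$ on $\mathcal T$:
\begin{align}
\dot\zeta&=\Lambda\zeta'+\mathcal F(\zeta)+Z^\flat_{\dd(u)}(\zeta),\label{eq:flat}\\
\dot\zeta&=\Lambda\zeta'+\mathcal F(\zeta)+Z_{\dd(u)}(\zeta).\label{eq:full}
\end{align}
We approximate \eqref{eq:flat} by \eqref{eq:sys}, then \eqref{eq:full} by \eqref{eq:flat}, and finally an arbitrary motion by \eqref{eq:full}.

\subsection{From the boundary input to distributed controls}
A \emph{fast path} is a finite concatenation of integral curves of fields $X_\alpha$.

Let $Y$ be an iterated bracket of $n$ such fields. A suitable iterated commutator of their flows at time $t$ sends $\zeta$ to $\zeta+t^nY(\zeta)+O(t^{n+1})$, locally uniformly in $\zeta$. This follows from Taylor's formula, as in \cite[\S3.16]{KMS}. By composition, for every $Y\in\mathfrak L$ and small $t>0$ there is a fast path of diameter $o(1)$ from $\zeta$ to $\zeta+tY(\zeta)+o(t)$.

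The brackets supplied by Proposition \ref{pr:dense} obey no uniform bound. We deal with this by an ordering argument of the kind used in \cite{BB}.

\begin{lemma}\label{le:steer}
Let $\mathcal U\subset\mathcal M(J)$ be the open ball of center $\zeta$ and radius $\varrho$, and let $\mathbf v$ be a vector of the ambient space. Suppose that for each $\tilde\zeta\in\mathcal U$ there is $Y\in\mathfrak L$ with $\|Y(\tilde\zeta)-\mathbf v\|<\delta$. If $\tau>0$ and $\tau(\|\mathbf v\|+\delta)<\varrho$, then some fast path in $\mathcal U$ joins $\zeta$ to a point within $2\delta\tau$ of $\zeta+\tau\mathbf v$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the closure of the set of endpoints of fast paths in $\mathcal U$ starting at $\zeta$. By continuous dependence, a fast path in $\mathcal U$ that starts in $\mathcal O$ ends in $\mathcal O$. Order $[0,\tau]\times\mathcal O$ by
\[
(t_1,\zeta_1)\preceq(t_2,\zeta_2)\iff\|\zeta_2-\zeta_1-(t_2-t_1)\mathbf v\|\le\delta(t_2-t_1).
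\]
Every chain is a Cauchy net, and its limit is an upper bound. By Zorn's lemma there is a maximal element $(t_*,\zeta_*)\succeq(0,\zeta)$. Note that $\zeta_*\in\mathcal U$.

Suppose that $t_*<\tau$, and choose $Y$ with $\|Y(\zeta_*)-\mathbf v\|<\delta$. For small $t$, the endpoint $\zeta_*+tY(\zeta_*)+o(t)$ of a fast path gives a larger element at time $t_*+t$. Hence $t_*=\tau$, and the claim follows from $\zeta_*\in\mathcal O$.
\end{proof}

\begin{lemma}\label{le:relax}
Let $\zeta^*$ be a continuous solution of \eqref{eq:flat} on $\mathcal T$, with $\dd$ continuous. Then $\zeta^*$ is a uniform limit of solutions of \eqref{eq:sys} with the same initial state. The inputs can be taken smooth, with any prescribed Taylor series at $u=0$.
\end{lemma}

\begin{proof}
Let $K\ge1$ bound the norms and Lipschitz constants of $\mathcal F$ and $Z^\flat_{\dd(u)}$ on states of norm at most $\sup\|\zeta^*\|+2$. Fix $\delta\in(0,1)$ and set $\varrho=\delta/(2K)$. Take $\tau=U/N$ with $\tau(K+1)<\varrho$, and put $u_n=n\tau$. We construct the input step by step.

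Suppose that $\zeta$ is known up to $u_n$, and that $\epsilon_n=\|\zeta(u_n)-\zeta^*(u_n)\|\le1$. By Proposition \ref{pr:dense}, Lemma \ref{le:steer} applies on $J_{u_n}$ with center $\zeta(u_n)$ and $\mathbf v=Z^\flat_{\dd(u_n)}(\zeta(u_n))$. Parametrize the resulting fast path by $[0,1]$, with a piecewise constant control $\alpha_0$. For small $\vartheta>0$, set
\[
\alpha(u)=\vartheta^{-1}\alpha_0\big((u-u_n)/\vartheta\big)\ \text{ on }[u_n,u_n+\vartheta],\qquad\alpha=0\ \text{ on }(u_n+\vartheta,u_{n+1}).
\]

The rescaled fast path satisfies Duhamel's formula for \eqref{eq:sys} up to an error that tends to zero with $\vartheta$. Indeed, the drift contributes $O(\vartheta)$, and the transport shifts a compact family of continuous functions by $O(\vartheta)$. By (S), we may choose $\vartheta\le\delta\tau$ so small that $\zeta$ stays within $2\varrho$ of $\zeta(u_n)$ during the pulse, and
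\[
\big\|\zeta(u_n+\vartheta)-\mathsf T(\vartheta)\big(\zeta(u_n)+\tau\mathbf v\big)\big\|\le3\delta\tau .
\]
On the rest of the step, Gronwall's lemma gives $\|\zeta-\zeta^*\|\le(1+C\tau)\epsilon_n+C\tau$. By uniform continuity on $\mathcal T$,
\[
\int_{u_n}^{u_{n+1}}\mathsf T(u_{n+1}-u)Z^\flat_{\dd(u)}(\zeta^*(u))\,du=\tau\,\mathsf T(\tau)Z^\flat_{\dd(u_n)}(\zeta^*(u_n))+o(\tau),
\]
uniformly in $n$. Comparing the two Duhamel formulas, we obtain
\[
\epsilon_{n+1}\le(1+C\tau)\epsilon_n+C\delta\tau+o(\tau).
\]
The constant $C$ depends only on $K$, and the term $o(\tau)$ does not depend on the fast paths. So for $\delta$ and then $\tau$ small, the construction reaches $u=U$, and $\sup\|\zeta-\zeta^*\|\le C'\delta$ with $C'$ depending only on $K$ and $U$.

Finally, by Borel's lemma we can approximate $\alpha$ in $L^1(0,U)$ by smooth inputs with the prescribed Taylor series. We conclude by (S).
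\end{proof}

\subsection{Removing the constraint on the twist}
In \eqref{eq:flat} the source in the equation for $k$ is not free. We generate it from the interaction of a bending wave of speed $-1$ with an oscillating shear control.

\begin{lemma}\label{le:twist}
Let $\zeta=(h,\eta)$ be a smooth solution of \eqref{eq:full} on $\mathcal T$, where $\dd$ is smooth and vanishes for $u\le u_1$, with $u_1>0$. Then $g[\zeta]$ is a uniform limit of configurations of solutions of \eqref{eq:flat} with continuous controls and the same initial state.
\end{lemma}

\begin{proof}
The function $D=\delta k+\partial_bI(\eta)\cdot\delta b+\partial_\xi I(\eta)\cdot\delta\xi$ vanishes for $u\le u_1$. Let $\chi(u)$ be smooth and real, with $\chi(0)=0$ and $\chi=1$ for $u\ge u_1$. Then $\chi D=D$.

Let $A$ solve the first equation of \eqref{eq:red} with $A(0,u)=0$. Let $\mathsf B(x,u)$ be the derivative of $\mathcal K(\eta)A+\mathcal N(\eta)$ with respect to $\eta$, at fixed $A$. Let $\tilde\eta(x,u)\in\mathbb E$ have $b$-component $\chi$ and $G_1$-component $\beta(x,u)$, and consider
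\[
\dot{\tilde\eta}-\tfrac12\tilde\eta'-\mathsf B\tilde\eta .
\]
We choose $\beta$, with $\beta(\cdot,0)=0$, so that the $G_1$-component of this expression vanishes. This is a scalar linear transport equation. We call $\tilde b$ the $b$-component of the expression, and set
\[
\tilde\xi=-2\nu\tilde b-(1+4\nu^2)D .
\]
With $\varphi=(u+2x)/\eps$, define $\zeta^\eps=(h,\eta+\tilde\eta\cos\varphi)$. Let $\dd^\eps$ be obtained from $\dd$ by adding $\tilde b\cos\varphi$ to $\delta b$ and $\tilde\xi\cos\varphi$ to $\delta\xi$. We compute the residual of $\zeta^\eps$ in \eqref{eq:flat} as $\eps\to0$.

All the maps in \eqref{eq:red} are affine along $\mathbb E$. By (W), the amplitude $A^\eps$ associated with $\zeta^\eps$ tends to $A$ uniformly. The $\eta$-component of $\mathcal F(\zeta^\eps)-\mathcal F(\zeta)$ is therefore $\mathsf B\tilde\eta\cos\varphi+o(1)$.

The $k$-component of $Z^\flat_{\dd^\eps}(\zeta^\eps)$ is a polynomial of degree two in $\cos\varphi$. Its constant term is $\delta k-D$, and its leading coefficient is
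\[
-\frac{2\chi}{1+4\nu^2}\Re\big(2\nu\tilde b+\tilde\xi\big)=2D .
\]
Its mean in $\varphi$ is thus $\delta k$. By (W), the function $\omega^\eps$ in \eqref{eq:Z} tends to $\omega$. The $G$-component of $Z^\flat_{\dd^\eps}(\zeta^\eps)$ is then
\[
G\times\omega+\beta\,(e_1\times\omega)\cos\varphi+o(1),
\]
and the oscillating term has no first component.

Since $\dot\varphi=\frac12\varphi'$, no term of order $1/\eps$ appears. The residual is therefore $\rho_1\cos\varphi+\rho_2\cos2\varphi+o(1)$, where $\rho_1,\rho_2$ are smooth and have no component in $\mathbb E$. The phase $u+2x$ has a nonzero derivative along the characteristics of the six other components of $\eta$. The same is true along $x=0$, which is the relevant line for $h$. Integrating by parts, we see that the Duhamel integral of the residual tends to zero uniformly.

The states $\zeta^\eps$ and the controls $\dd^\eps$ are uniformly bounded. By (S), the exact solution of \eqref{eq:flat} with control $\dd^\eps$ exists on $\mathcal T$ and equals $\zeta^\eps+o(1)$. By (W), its configuration tends to $g[\zeta]$.
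\end{proof}

\subsection{Corrugation}

\begin{lemma}\label{le:corr}
Let $\zeta^0\in\mathcal M(J_0)$ be smooth. Let $g^*$ be continuous on $[0,\ell]\times[0,U]$, with $g^*(\cdot,0)=g[\zeta^0]$. Then $g^*$ is a uniform limit of configurations of smooth solutions of \eqref{eq:full} with initial state $\zeta^0$, whose controls are smooth and vanish near $u=0$.
\end{lemma}

\begin{proof}
Let $\zeta^\circ$ be the solution of \eqref{eq:sys} with initial state $\zeta^0$ and $\alpha=0$. It exists for small $u$. Along it, write $g=(p,R)$ and $f=R\Xi$. Equation \eqref{eq:G} says that $\partial_u(RG)=(R\Pi)'$, where $RG=2p'-f$ and $R\Pi=p'-f$. Hence
\begin{equation}\label{eq:bal}
\dot f-f'=2\dot p'-p'',\qquad f\cdot Re_1=1 .
\end{equation}

\smallskip\noindent\textit{Step 1: it suffices to solve \eqref{eq:bal}.}
Let $(g,f)$ be any smooth solution of \eqref{eq:bal} on $\mathcal T$ which agrees with the above pair for small $u$. Define
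\[
h=g(0,\cdot),\qquad(P,Q)=g^{-1}g',\qquad\Xi=R^\intercal f,\qquad G=2P-\Xi .
\]
The first component of \eqref{eq:H} is
\[
2\dot\nu=\frac{\gamma_1}{1-\gamma_1}(\iota_1k-2\nu)'+(\Xi\times\Phi)_1,
\]
and its last term depends on $\xi$ only. We solve this linear transport equation for $\nu$, with the initial value from $\zeta^0$. Its speed is less than $\Lambda_0$, so $\nu$ is defined on $\mathcal T$. We now have $\zeta=(h,\eta)$. We obtain $A$ from \eqref{eq:red} with $A(0,u)=0$, and hence $v=(V,W)$.

Define $\omega$ by $\dot R=R(\widehat W+\widehat\omega)$. The equality of the mixed derivatives of $R$ gives \eqref{eq:Q}, and \eqref{eq:bal} gives \eqref{eq:G}, both with $W+\omega$ in place of $W$. Therefore $\zeta$ solves \eqref{eq:full} with
\[
\Omega=(g^{-1}\dot g-v)|_{x=0},\qquad\delta Q=\omega'+Q\times\omega,
\]
and with $\delta\xi$ equal to the residual in the equation for $\xi$. For small $u$ we have $\zeta=\zeta^\circ$ and $\dd=0$.

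\smallskip\noindent\textit{Step 2: the linear equation.}
Extend $g^*$ continuously to $\mathcal T$, with $g^*(\cdot,0)=g[\zeta^0]$ on $J_0$. Approximate it uniformly by a smooth $g=(p,R)$ which equals $g[\zeta^\circ]$ for $u\le2u_1$, with $u_1>0$ small. Solve the first equation of \eqref{eq:bal} for $f$, with the initial value from $\zeta^0$. Put $f_j=f\cdot Re_j$. Then $f_1=1$ for $u\le2u_1$.

\smallskip\noindent\textit{Step 3: the constraint.}
Let $\chi(u)\in[0,1]$ be smooth, equal to $0$ for $u\le u_1$ and to $1$ for $u\ge2u_1$. Let $\delta>0$, and let $\varphi$ be a phase. Let $\tilde R$ be $R$ multiplied on the right by the rotation about $e_3$ of angle $\arctan(\delta\chi\cos\varphi)$. Then
\[
\tilde Re_1=\varsigma^{-1}\big(Re_1+\delta\chi\cos\varphi\;Re_2\big),\qquad\varsigma=\sqrt{1+\delta^2\chi^2\cos^2\varphi}.
\]
Denote by $\langle\varsigma\rangle$ the mean of $\varsigma$ in $\varphi$, and set
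\[
B=\frac{2(\langle\varsigma\rangle-f_1)}{\delta\chi},\qquad
\tilde f=\big(\varsigma-f_1-\delta\chi\cos\varphi\,(f_2+B\cos\varphi)\big)Re_1+B\cos\varphi\;Re_2 .
\]
The function $B$ is smooth and vanishes for $u\le u_1$. Indeed, $(\langle\varsigma\rangle-1)/\chi$ is a smooth function of $\chi$ vanishing at $0$, and $\chi=1$ on the support of $1-f_1$. By construction, $\tilde f$ has zero mean in $\varphi$, and $(f+\tilde f)\cdot\tilde Re_1=1$.

Now take $\varphi=x/\eps$ and define
\[
\tilde p(x,u)=\frac12\int_0^x\tilde f(\tilde x,u)\,d\tilde x-\frac14\int_0^u\tilde f\Big(x+\frac{u-\tilde u}2,\tilde u\Big)d\tilde u .
\]
Differentiation gives $2\dot{\tilde p}'-\tilde p''=\dot{\tilde f}-\tilde f'$. So the motion $(p+\tilde p,\tilde R)$ and the vector $f+\tilde f$ satisfy \eqref{eq:bal}, and nothing has changed for $u\le u_1$.

We have $|\tilde R-R|\le C\delta$. For fixed $\delta$, both integrals in $\tilde p$ are $O(\eps)$, because $\tilde f$ has zero mean. We choose $\delta$ and then $\eps$ small, and apply Step 1.
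\end{proof}

\subsection{Proof of Proposition \ref{pr:strip}}
Measure $u$ from the line $t-x=u_0$. The solution $g^0$ defines a smooth state on this line, which we extend smoothly from $[0,\ell]$ to $J_0$. Lemmas \ref{le:corr}, \ref{le:twist} and \ref{le:relax}, applied in this order, give a smooth solution of \eqref{eq:sys} whose configuration is within $\eps$ of $g^*$. We choose the input to have the same Taylor series at $u=0$ as the amplitude $A(0,\cdot)$ of $g^0$.

By \eqref{eq:red}, all derivatives of $(\eta,A)$ on $[0,\ell]\times\{0\}$ are determined recursively by $\eta(\cdot,0)$ and by this Taylor series. The new solution therefore joins $g^0$ smoothly.\qed

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{th:net}]
We have no estimate for the waves that return from the uncontrolled end. We do not need one, because Proposition \ref{pr:strip} accepts any smooth initial state. We apply it in strips so narrow that, within each strip, the returning waves stay within distance $\eps$ of that end.

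\smallskip\noindent\textit{Step 1: a common time.}
No charged beam lies on a cycle. There is thus a continuous function $\vartheta$ on the network which is constant on each uncharged beam and equals $\vartheta_i-x/c_i$ on each charged beam $i$, for some constants $\vartheta_i$. The function $\mathbf t=t+\vartheta$ is nondecreasing along all characteristics. So the solution in $\{\mathbf t\le\tau\}$ depends only on the initial data and on the nodal data in that set.

We prescribe the velocities of the controlled nodes, and recover the loads $q_n$ at the end. This amounts to cutting the network at these nodes, so Proposition \ref{pr:global} applies.

Choose $\tau_0<\dots<\tau_N$, including all the $\vartheta_i$, such that
\[
\tau_0=\min_i\vartheta_i,\qquad\tau_N>T+\max_i\vartheta_i,\qquad c_i(\tau_{n+1}-\tau_n)\le2\eps\quad\text{for all } i,n.
\]
On the charged beams we use the coordinates $(x,\mathbf t)$. Starting from $g^0$, we construct controlled solutions $g^n$ such that
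\begin{equation}\label{eq:ind}
\dist(g_i^n,g_i^*)\le n\eps/N\qquad\text{for }x\le\ell_i-\eps,\quad\vartheta_i\le\mathbf t\le\tau_n .
\end{equation}
Here the targets are extended continuously to $t>T$. At the stage where $\tau_n=\vartheta_i$, we modify $g_i^*$ for $\mathbf t<\vartheta_i+\eps$ so that it equals $g_i^n$ on $\mathbf t=\vartheta_i$. This is possible because any two paths in $\SE$ are freely homotopic, and it does not affect the statement.

\smallskip\noindent\textit{Step 2: induction.}
For each charged beam with $\vartheta_i\le\tau_n$, apply Proposition \ref{pr:strip} to $g_i^n$ in the strip $\tau_n\le\mathbf t\le\tau_{n+1}$. Use the tolerance $\eps/N$ and the target
\begin{equation}\label{eq:shift}
g_i^*(x,\mathbf t)\,g_i^*(x,\tau_n)^{-1}\,g_i^n(x,\tau_n).
\end{equation}
By left invariance of the distance, this target is within $n\eps/N$ of $g_i^*$ for $x\le\ell_i-\eps$. Call $\hat g_i$ the resulting solution. Take its velocity at $x=0$, extended smoothly to later times, as the new velocity of that node. Leave the other controlled nodes unchanged.

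The new data are smooth and compatible, and they agree with the old ones for $\mathbf t\le\tau_n$. Proposition \ref{pr:global} gives a controlled solution $g^{n+1}$, which equals $g^n$ for $\mathbf t\le\tau_n$.

Consider the part of the strip where $x\le\ell_i-c_i(\mathbf t-\tau_n)/2$. It is bounded by the fastest characteristic leaving the end $x=\ell_i$ at $\mathbf t=\tau_n$. The solution there is determined by its values for $\mathbf t\le\tau_n$ and by the velocity at $x=0$. Hence $g_i^{n+1}=\hat g_i$ in this region, which contains all points of the strip with $x\le\ell_i-\eps$. This proves \eqref{eq:ind} for $n+1$. The solution $g^N$ has the required property.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:tree}]
We use the constructive method of \cite{LRW,LWG}. Apply Theorem \ref{th:net} to the subtree formed by beam $i$ and the beams beyond it, with the time origin moved to $T_0$. This solution starts from rest, so it extends smoothly by rest to $t\le T_0$.

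The velocity of the initial node of beam $i$ is now known. With this velocity, solve the forward problem on the other branches that leave this node away from the control. If the node is the controlled one, \eqref{eq:node} defines the control. Otherwise, \eqref{eq:node} determines $y$ at the end of the preceding beam of the path, and we solve the sidewise problem on that beam by Proposition \ref{pr:global}.

The sidewise solution vanishes until $T_0$ minus the slowest travel time of that beam. We repeat the procedure until the controlled node is reached. By the definition of $T_0$, all beams are at rest at $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Take $c=1$. In the triangle $t\le\min(x,\ell-x)$, every controlled solution equals $g^0$. This gives one inclusion.

Conversely, let $g^*$ be continuous and equal to $g^0$ in this triangle, and extend it continuously to $t>T$. The map
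\[
(p,R)(x,t)\mapsto\big(p(\ell-x,t),\ R(\ell-x,t)\diag(-1,-1,1)\big)
\]
preserves solutions. So Proposition \ref{pr:strip} also holds for the strip $\ell\le t+x\le3\ell$. We apply it with a target that equals $g^0$ on the line $t+x=\ell$, and equals $g^*$ on the triangle $\ell-x\le t\le x$. These prescriptions agree where they overlap. They extend continuously, since the union of the two sets is a retract of the strip.

We obtain a solution $g^1$ within $\eps$ of $g^*$ for $t\le x$. Now apply Proposition \ref{pr:strip} to $g^1$ in the strip $0\le t-x\le T$, with the target corrected as in \eqref{eq:shift}. The result has the initial data of $g^0$ and is within $2\eps$ of $g^*$ on $[0,\ell]\times[0,T]$. Its boundary traces, extended smoothly beyond $T$, are the controls.
\end{proof}

\section{Concluding remarks and outlook}

\noindent\textbf{Size of the controls.}
The proof gives no bound on the controls in terms of $\eps$. By Remark \ref{rem}, under a fixed bound on velocities and strains only weak solutions can be approximated. It would be useful to know how fast the set of approximately attainable motions grows with this bound. That would show how much of the effect survives in the range where the linear constitutive law is physically valid.

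\medskip
\noindent\textbf{More general beams.}
The equality of the principal moments and the absence of initial curvature are used to obtain \eqref{eq:GK} and the Lax pair. We do not know whether the results hold without them. The multiplicity of the fastest speed is essential to the method, since a single field $X_\alpha$ has no brackets.

\medskip
\noindent\textbf{More general networks.}
Theorem \ref{th:net} uses one controlled node for each charged beam. Our pulses also cross the joints, and one may ask whether a single control can steer all beams of a generic network at once. This would require a version of Proposition \ref{pr:dense} that accounts for scattering at the joints. Finally, our results are approximate. They do not settle the question raised in \cite{LRW} of necessary and sufficient conditions for exact nodal profiles.

\end{document}
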